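# Projection-Based Constrained Policy Optimization Can Follow Any Learning Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which long-run behaviors are possible for Projection-Based Constrained Policy Optimization (PCPO) when it projects in the $L^2$ norm. We show that its update is a universal dynamical system, even with exact gradients, tabular policies, two actions, one constraint and arbitrarily small steps. On a suitable constrained Markov decision process, the iterates follow a prescribed vector field for all time, up to any given error. Their cost stays at the threshold and their return is a prescribed function of the simulated state. At discount $0.995$, the return can trace any continuous periodic curve between $0$ and $93\%$ of the optimum. It can also be chaotic, and deciding whether it eventually collapses is PSPACE-hard. Among the projection metrics $H^\alpha$, where $H$ is the Fisher matrix and $0\le\alpha\le1$, universality holds exactly when $\alpha<1$ and the discount is positive.

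## 1 Introduction

PCPO (Yang et al., 2020) is a standard method for reinforcement learning under a cost constraint. Each iteration takes a natural gradient step on the reward and projects the result onto the linearized constraint. The projection uses either the Fisher metric (the KL projection) or the Euclidean metric (the $L^2$ projection). Yang et al. describe the two variants as converging to different stationary points, and suggest choosing between them task by task.

A mismatch between the metrics of the step and the projection is known to displace fixed points (Bertsekas, 1982; Thomas et al., 2013). This leaves open what the mismatched method does instead. Does the $L^2$ variant optimize some other objective? If not, what limits its behavior?

For one-step problems it does optimize another objective, a linear function of the logits. For every positive discount, we show that it can simulate any dynamical system confined to a box, and that the return along the simulation can be prescribed (Theorem 3.1). The same holds for every metric $H^\alpha$ between the $L^2$ projection ($\alpha=0$) and the KL projection ($\alpha=1$), except the KL projection itself (Theorem 3.2). We deduce arbitrary learning curves, chaos, and PSPACE-hardness of predicting the outcome of training (Section 6). All of this occurs on problems that linear programming solves in polynomial time (Altman, 1999).

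## 2 Preliminaries

We consider finite constrained Markov decision processes (CMDPs) with discount $\gamma$. The goal is to maximize the discounted return $J^R$ subject to a bound $J^C\le h$ on the discounted cost. There is one absorbing terminal state. Every other state $s$ has positive initial probability and two actions, $0$ and $1$. The policy plays action $1$ with probability $p_s=\sigma(\theta_s)$, where $\sigma$ is the logistic function.

Let $q(p)=p(1-p)$, and define the visitation and the action gaps
$$d_s=\sum_{t\ge0}\gamma^t\Pr(s_t=s),\qquad u_s=Q_R(s,1)-Q_R(s,0),\qquad w_s=Q_C(s,1)-Q_C(s,0).$$
The Fisher matrix, the gradients and the constraint violation are
$$H=\operatorname{diag}\big(d_sq(p_s)\big),\qquad g=\nabla J^R=Hu,\qquad a=\nabla J^C=Hw,\qquad b=J^C-h.$$
Unlike Yang et al., we leave $d$ unnormalized, so that $b+a^\top\Delta$ is the true linearization of the constraint.

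We project in the metric $L=H^\alpha$ and write $\beta=1-\alpha$. With trust region radius $\delta$, the PCPO update (Yang et al., 2020, Section 4) is
$$\theta^+=\theta+\eta\,(u-\lambda e),\qquad e=H^\beta w,\qquad \eta=\sqrt{\frac{2\delta}{u^\top Hu}},\qquad \lambda=\max\Big(0,\frac{a^\top u+b/\eta}{a^\top e}\Big).\tag{1}$$
If $\lambda>0$, then $b+a^\top(\theta^+-\theta)=0$.

The update is unchanged when $e$ is multiplied by a positive number. It is also unchanged by a positive affine change of all costs, with the matching change of $h$. We therefore use real costs in the construction and rescale them to $[0,1]$ at the end.

A *box* is a product of nondegenerate compact intervals. A continuous vector field $v$ on a box is *inward* if, for each $i$, we have $v_i>0$ on the lower $i$-th face and $v_i<0$ on the upper one. Such a field has a *margin* $\epsilon_0>0$: within distance $\epsilon_0$ of these faces, $v_i\ge\epsilon_0$ and $v_i\le-\epsilon_0$ respectively.

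## 3 Universality of PCPO

Set
$$\bar y=\frac1{1+\sqrt{1-\gamma}}.$$
This number exceeds $1/2$ for every $\gamma>0$ and tends to $1$ as $\gamma\to1$. It exceeds $0.93$ at the discounts $0.995$ and $0.999$ used by Yang et al.

**Theorem 3.1 (Any Dynamics with Any Return).** *Let $0<\gamma<1$ and $0\le\alpha<1$. Let $v$ be an inward field on a box $K\subset\mathbb R^D$, let $f:K\to(0,\bar y)$ be $C^1$, and let $x^\circ\in K$ and $\epsilon>0$. Then there exist*

- *a CMDP with rewards and costs in $[0,1]$, a strictly feasible policy, and optimal return within $\epsilon$ of $1$,*
- *an affine map $X$ from policies to $\mathbb R^D$,*
- *a continuous family of feasible policies $\pi_x$, $x\in K$, with $X(\pi_x)=x$, and*
- *a number $\mu>0$, which may be taken arbitrarily small,*

*such that the following holds. Let $0<\delta\le\mu^7$ and $\tau=\mu\sqrt{2\delta}$. Run (1) from any $\pi_x$ and put $x^k=X(\pi^k)$. Then for every $k\ge0$ we have $x^k\in K$ and*
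$$\|x^{k+1}-x^k-\tau v(x^k)\|_\infty\le\epsilon\tau,\qquad |J^R(\pi^k)-f(x^k)|\le\epsilon,\qquad |J^C(\pi^k)-h|\le\sqrt\delta .$$
*If $x$ is interior to $K$, the same holds from a neighborhood of $\pi_x$, which may depend on $\delta$. The policy $\pi_{x^\circ}$ has the same action distribution in every state. All these runs stay in one compact set of logits, independent of $\delta$, on which $g$ and $a$ do not vanish.*

*Proof.* See Section S.2. ∎

Theorem 3.1 says that PCPO executes Euler's method for $\dot x=v(x)$, with an error of at most $\epsilon$ in the field. One CMDP works for all small $\delta$, so shrinking the trust region only slows the simulation down. The next theorem shows that the hypotheses $\alpha<1$ and $\gamma>0$ are both needed.

**Theorem 3.2 (The Two Exceptions).** *Suppose $\alpha=1$ or $\gamma=0$. Fix a CMDP and a compact set $\Theta$ of logits on which $g$ and $a$ do not vanish. For all small $\delta$, every run that stays in $\Theta$ and has $J^C(\pi^k)\le h+\sqrt\delta$ for all $k$ satisfies $\sum_k\|\theta^{k+1}-\theta^k\|_2^2<\infty$. If $\alpha=1$, the return of any such run tends to the optimum.*

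*Proof.* See Section S.3. ∎

In these two cases the steps tend to zero, so the conclusion of Theorem 3.1 fails already for a field with an attracting cycle.

## 4 The Simulating CMDP

The reward step in (1) ignores how often a state is visited, while the projection weights the state by $d_s^\beta$. We use this difference to build two channels, each carrying influence in only one direction. Rare states read frequent states through the reward, and frequent states read averages of many rare states through the cost. Together the channels form a recurrent neural network. In this section $\gamma>0$ and $\beta>0$.

**Activation Function.** Define
$$Y(p)=\frac p{1-\gamma+\gamma p},\qquad \kappa(y)=\frac{y(1-y)}{1-\gamma y},\qquad G(y)=y(1-y)(1-\gamma y).$$
Since $\kappa'(y)=(1-2y+\gamma y^2)/(1-\gamma y)^2$, the function $\kappa$ is an increasing diffeomorphism from $(0,\bar y)$ to $(0,\bar y^2)$.

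Fix $y^\circ\in(0,\bar y)$ and let $p^\circ=Y^{-1}(y^\circ)$. Then $p^\circ<1/2$, because $Y(1/2)=1/(2-\gamma)>\bar y$. Put
$$\phi(p)=\Big(\frac{q(p)}{q(p^\circ)}\Big)^\beta,\qquad \psi(t)=\kappa^{-1}\Big(\kappa(y^\circ)(1+t)^{-1/\beta}\Big).$$
With $t_*=(\kappa(y^\circ)/\bar y^2)^\beta-1\in(-1,0)$, the activation $\psi$ is a decreasing diffeomorphism from $(t_*,\infty)$ to $(0,\bar y)$, and $\psi(0)=y^\circ$.

**Networks.** A *network* consists of a box $Z\subset\mathbb R^m$ containing $0$, vectors $\omega_1,\dots,\omega_n\in[0,\infty)^m$, and a matrix $W\in\mathbb R^{m\times n}$. We require $p^\circ+z_i\in(0,1/2)$ and $\omega_j\cdot z>t_*$ on $Z$. Write $\psi_j(z)=\psi(\omega_j\cdot z)$ and
$$\hat f=\frac1n\sum_j\psi_j,\qquad \hat G=\frac1n\sum_jG(\psi_j),\qquad \hat v_i(z)=\frac{q(p^\circ+z_i)}{\sqrt{\hat G(z)}}\Big(\sum_jW_{ij}\psi_j(z)-\phi(p^\circ+z_i)\Big).\tag2$$

**States and Transitions.** Take a large integer $N$, and define small numbers $\mu$ and $\rho$ by
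$$\rho^\beta=\mu^3,\qquad N\rho=\mu .$$
Thus $N=\mu^{1-3/\beta}$, and $\mu\to0$ as $N\to\infty$.

The CMDP has $n$ states called *neurons* and $m+1$ groups of $N$ states called *cells*. Groups $1,\dots,m$ store the simulated point. Group $0$ holds the multiplier $\lambda$ nearly constant. Each cell has initial probability $\rho$, and each neuron has initial probability $\nu=(1-(m+1)\mu)/n$.

Write $W=W^1-W^0$ for the decomposition into positive and negative parts, and let $c=(nq(p^\circ)/\kappa(y^\circ))^\beta$. In the table, all remaining probability goes to the terminal state, which has zero reward and cost. The probabilities are valid for small $\mu$.

| State | Action | Reward | Cost | Next state |
|---|---|---|---|---|
| neuron $j$ | $0$ | $0$ | $0$ | $j$ with probability $1$ |
| neuron $j$ | $1$ | $1$ | $c\,(1-p^\circ\sum_i\omega_{ji})$ | each cell of group $i\ge1$ with probability $c\mu^2\omega_{ji}/(\gamma N)$ |
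| cell of group $i\ge1$ | $A\in\{0,1\}$ | $0$ | $A\mu^{-2}$ | neuron $j$ with probability $\mu W^A_{ij}/\gamma$ |
| cell of group $0$ | $A\in\{0,1\}$ | $A$ | $A\mu^{-3}$ | terminal |

The threshold $h$ is the cost of the policy $\pi^\circ$ that has $p_s=p^\circ$ everywhere.

**Analysis of the Update.** Given a policy, let $\bar p_i$ be the mean of $p_s$ over group $i$. Put $z_i=\bar p_i-p^\circ$ for $i\ge1$, and $y_j=Y(p_j)$ for each neuron. Let $\mathcal T$ be the set of policies such that

- **(T1)** $z\in Z$;
- **(T2)** the logits of any two cells in the same group differ by at most $\mu$;
- **(T3)** $|y_j-\psi_j(z)|\le\sqrt\mu$ for every neuron;
- **(T4)** $|b|\le\sqrt\delta$.

**Proposition 4.1 (PCPO Runs the Network).** *Suppose $\hat v$ is inward. For all sufficiently small $\mu$ and all $0<\delta\le\mu^7$, the update (1) maps $\mathcal T$ into itself. On $\mathcal T$, with $\tau=\mu\sqrt{2\delta}$,*
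$$z^+-z=\tau\big(\hat v(z)+O(\sqrt\mu)\big),\qquad J^R=\hat f(z)+O(\sqrt\mu).\tag3$$
*The implied constants do not depend on $\mu$ or $\delta$.*

*Now fix $\gamma,\alpha,y^\circ$. Consider a family of networks with uniformly bounded weights and a common margin, in which all $p^\circ+z_i$ and $\omega_j\cdot z$ lie in fixed compact subsets of $(0,1/2)$ and $(t_*,\infty)$. Then the implied constants and the required size of $1/\mu$ are at most polynomial in $m+n$.*

*Proof.* See Section S.1. ∎

Proposition 4.1 describes two time scales. The neurons quickly evaluate the functions $\psi_j$ at the stored point $z$, and the cells slowly move $z$ along the field that the neurons compute.

## 5 Related Work

**Mismatched Projections.** Bertsekas (1982) observed that a scaled gradient step followed by a Euclidean projection need not improve the objective. The closest work to ours is by Thomas et al. (2013). They show by example that the Euclidean projection can carry natural gradient iterates away from the optimum, and they project in the metric of the step instead. We show that within tabular CMDPs the mismatch can produce every dynamical behavior, in the sense of Theorem 3.1.

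**Convergence in CMDPs.** Lagrangian methods are known to oscillate around the constraint. Ding et al. (2023) and Lu et al. (2026) design variants whose last iterates converge, and Milosevic et al. (2025) prove global convergence of a constrained natural gradient flow. The oscillation here is of a different kind. PCPO carries no dual variable between iterations, and the cost stays at its threshold while the return moves.

**Universal Dynamics.** Smale (1976) realized arbitrary dynamics in competing species models. Andrade et al. (2021; 2022) proved universality and Turing completeness for continuous-time replicator dynamics in games. Prediction problems are PSPACE-hard for Dantzig's simplex rule and the corresponding policy iteration (Fearnley and Savani, 2015), and for online gradient descent (Chatziafratis et al., 2019). Our theorem concerns one agent with a fixed objective. It holds for the discrete update at all times, and it also prescribes the objective value.

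We borrow several tools. Approximating flows by recurrent networks goes back to Funahashi and Nakamura (1993), and fast neurons coupled to slow variables appear, for example, in Dack et al. (2024). Our density argument is that of Leshno et al. (1993), the clocked iteration follows Branicky (1995), and Theorem 3.2 uses the merit function of Han (1977). The new step is the realization of such a network by (1).

**Comparison to Yang et al. (2020).** Their Theorem 4.1 asserts that the $L^2$ variant converges to a stationary point, for a smooth objective and a convex constraint set. Corollary 6.1 shows that this conclusion fails for tabular policies. Section S.6 shows that it fails even when $J^C$ is convex on a box of parameters containing the entire run.

## 6 Applications

Throughout this section $0<\gamma<1$ and $0\le\alpha<1$. Every run described satisfies $|J^C-h|\le\sqrt\delta$ at all iterations, and $\tau=\mu\sqrt{2\delta}$ as in Theorem 3.1.

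**Corollary 6.1 (Any Learning Curve).** *Let $\ell:\mathbb R\to(0,\bar y)$ be continuous and $2\pi$-periodic, and let $\epsilon>0$. There are a CMDP with optimal return within $\epsilon$ of $1$ and a feasible, state-independent initial policy such that, for all small $\delta$,*
$$|J^R(\pi^k)-\ell(\vartheta_k)|\le\epsilon\quad\text{for all }k\ge0,$$
*where $\vartheta_0=0$ and $|\vartheta_{k+1}-\vartheta_k-\tau|\le\epsilon\tau$.*

*Proof.* See Section S.4. ∎

Every continuous curve on $[0,1]$ extends to a $2\pi$-periodic one, so finite learning curves are covered as well.

**Corollary 6.2 (Chaos).** *Let $0<y_-<y_+<\bar y$ and $\epsilon>0$. There is a CMDP such that, for all small $\delta$ and every sequence of signs $(\varsigma_r)_{r\ge0}$, some feasible initial policy has the following property. Its run splits into consecutive rounds of $(1\pm\epsilon)2\pi/\tau$ iterations, and throughout the first third of round $r$ the return is within $\epsilon$ of $y_{\varsigma_r}$.*

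*Proof.* See Section S.4. ∎

**Theorem 6.3 (Hardness of Predicting a Collapse).** *Fix $\alpha=0$, a rational $\gamma$, and $0<y_-<y_+<\bar y$. Given a CMDP with $S$ states, a feasible state-independent initial policy and a radius $\delta$, it is PSPACE-hard to distinguish the following cases:*

1. *$J^R(\pi^k)>y_+$ for every $k$;*
2. *$J^R(\pi^k)<y_-$ for every sufficiently large $k$.*

*In the hard instances, the answer is the same for all $\delta\le S^{-4}$.*

*Proof.* See Section S.5. ∎

At $\gamma=0.995$, for example, it is PSPACE-hard to tell whether the return stays above $0.9$ forever or ends up below $0.1$.

## 7 Conclusion

The choice of projection determines whether PCPO is an ascent method at all. With any metric $H^\alpha$, $0\le\alpha<1$, and any positive discount, the update can run an arbitrary dynamical system while holding the cost at its threshold.

These are worst-case results. They use rare states with large costs and particular, though open, sets of initial policies. We leave open whether $\bar y$ can be replaced by $1$ at a fixed discount. We also leave open whether the KL variant becomes universal when the Fisher matrix is inverted by a fixed number of conjugate gradient steps.

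## S Supplementary Materials

### S.1 Proof of Proposition 4.1: PCPO Runs the Network

We first compute the quantities in (1), and then check the four conditions defining $\mathcal T$. Implied constants depend only on $\gamma,\alpha,y^\circ$ and the network. We use the normalization $e=q(p^\circ)^{-\beta}H^\beta w$.

**Lemma S.1.** *For small $\mu$, uniformly over policies,*
$$J^R=\frac1n\sum_jy_j+O(\mu),\qquad J^C=\mu^{-2}\bar p_0+\mu^{-1}\sum_{i\ge1}\bar p_i+\Gamma,\tag4$$
*where $\Gamma=O(1)$ depends only on $(z,y)$. Cells in the same group have equal values of $d_s$, $u_s$ and $w_s$. Moreover:*

*(a) In group $0$: $d_s=\rho$, $\ w_s=\mu^{-3}$, $\ u_s=1$, and $e_s=\phi(p_s)$.*

*(b) In group $i\ge1$: $d_s=\rho(1+O(\mu))$, $\ w_s=\mu^{-2}+O(\mu)$, and*
$$u_s=\mu\Big(\sum_jW_{ij}y_j+O(\mu)\Big),\qquad e_s=\mu\,\phi(p_s)\,(1+O(\mu)).$$

*(c) At neuron $j$: $H_{jj}=\kappa(y_j)(1+O(\mu))/n$, $\ w_j=O(1)$, and*
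$$u_j=1-\gamma y_j+O(\mu),\qquad e_j=(1-\gamma y_j)\Big(\frac{\kappa(y_j)}{\kappa(y^\circ)}\Big)^\beta(1+\omega_j\cdot z)+O(\mu).$$

*Proof.* Cells of one group have the same initial probability, rewards, costs, and incoming and outgoing transitions. They therefore share $d_s,u_s,w_s$, even when their logits differ. Part (a) follows from the table and $\rho^\beta=\mu^3$.

*Values.* At a neuron, $Q(j,0)=\gamma V(j)$ for both reward and cost. Hence
$$V(j)=y_jQ(j,1),\qquad Q(j,1)-Q(j,0)=(1-\gamma y_j)\,Q(j,1).$$
Write $\hat r_j=Q_R(j,1)$, $\hat c_j=Q_C(j,1)$, and $\bar W_{ij}=\bar p_iW^1_{ij}+(1-\bar p_i)W^0_{ij}$. The mean reward value of group $i\ge1$ is $\mu\sum_j\bar W_{ij}y_j\hat r_j$. Its mean cost value is $\mu^{-2}\bar p_i+\mu\sum_j\bar W_{ij}y_j\hat c_j$.

Let $\Omega$ have rows $\omega_j$, and let $B=c\mu^3\Omega\bar W\operatorname{diag}(y)$. The Bellman equations at the neurons become
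$$\hat r=\mathbf 1+B\hat r,\qquad \hat c=c\,(\mathbf 1+\Omega z)+B\hat c.\tag5$$
Thus $\hat r_j=1+O(\mu^3)$ and $\hat c_j=c(1+\omega_j\cdot z)+O(\mu^3)$. In group $i\ge1$,
$$u_s=\mu\sum_jW_{ij}y_j\hat r_j,\qquad w_s=\mu^{-2}+\mu\sum_jW_{ij}y_j\hat c_j.$$
This proves the claims about $u$ and $w$. Averaging the values over the initial distribution gives (4), with
$$\Gamma=\sum_j\Big(\nu+\mu^2\sum_{i\ge1}\bar W_{ij}\Big)y_j\hat c_j.\tag6$$

*Visitations.* Let $\hat d_j=(1-\gamma+\gamma p_j)d_j$ be the discounted inflow to neuron $j$, excluding its loop. Then $d_jp_j=\hat d_jy_j$. Let $d_{(i)}$ be the visitation of one cell of group $i\ge1$. Since $1/N=\rho/\mu$, the flow equations are
$$d_{(i)}=\rho\Big(1+c\mu\sum_j\omega_{ji}y_j\hat d_j\Big),\qquad \hat d_j=\nu+\mu\sum_{i\ge1}Nd_{(i)}\bar W_{ij}.$$
As $\hat d_j\le1/(1-\gamma)$, the first gives $d_{(i)}=\rho(1+O(\mu))$. The second then gives $\hat d_j=(1+O(\mu))/n$. Finally $1-p_j=(1-y_j)/(1-\gamma y_j)$, so $H_{jj}=\hat d_j\kappa(y_j)$. The formulas for $e$ follow from $\rho^\beta=\mu^3$ and the definition of $c$. ∎

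*Proof of Proposition 4.1.* Take a policy in $\mathcal T$. The estimate for $J^R$ follows from (4) and (T3).

By (4) and the choice of $h$, we have $b=\mu^{-2}(\bar p_0-p^\circ)+O(\mu^{-1})$. Conditions (T4) and (T2) then give $p_s=p^\circ+O(\mu)$ in group $0$. In group $i\ge1$, (T2) gives $p_s=p^\circ+z_i+O(\mu)$. For small $\mu$, all cell probabilities thus lie in a fixed compact subinterval of $(0,1/2)$. By (T3), all $y_j$ lie in a fixed compact subinterval of $(0,\bar y)$.

*The step size.* The cells contribute $O(\mu)$ to $u^\top Hu$. Since $\kappa(y)(1-\gamma y)^2=G(y)$, the neurons contribute $\hat G(z)+O(\sqrt\mu)$. Therefore
$$\eta=\sqrt{2\delta/\hat G(z)}\,\big(1+O(\sqrt\mu)\big).\tag7$$
In particular $b/\eta=O(1)$, and $\eta\le\mu$ for small $\mu$.

*The multiplier.* In group $0$, the entries $a_s$ are positive and sum to $\mu^{-2}(q(p^\circ)+O(\mu))$, while $u_s=1$ and $e_s=1+O(\mu)$. In the other groups, the $|a_s|$ sum to $O(\mu^{-1})$, while $u_s,e_s=O(\mu)$. At the neurons, $a_j,u_j,e_j=O(1)$. Hence $a^\top u+b/\eta$ and $a^\top e$ both equal $\mu^{-2}(q(p^\circ)+O(\mu))$, and
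$$\lambda=1+O(\mu).\tag8$$

*Condition (T4).* Let $\Delta=\theta^+-\theta$, so that $\|\Delta\|_\infty=O(\sqrt\delta)$. Since $\lambda>0$, we have $b+a^\top\Delta=0$.

The cost value is $(I-\gamma P_\theta)^{-1}C_\theta$, where $P_\theta$ and $C_\theta$ are the transition matrix and cost vector of the policy. Each of their rows depends on one logit. All costs are $O(\mu^{-3})$, and $\|(I-\gamma P_\theta)^{-1}\|_\infty=1/(1-\gamma)$. Differentiating twice along $\Delta$ therefore bounds the second derivative of $J^C$ by $O(\mu^{-3}\|\Delta\|_\infty^2)$. It follows that
$$|b^+|=O(\mu^{-3}\delta)=O(\sqrt\mu)\sqrt\delta\le\sqrt\delta.$$

*Condition (T2).* All logits in one group are updated by the same scalar map
$$t\mapsto t+\eta\big(A_1-A_2\,\phi(\sigma(t))\big),\qquad 0<A_2=O(1).$$
These logits are negative. On $(-\infty,0)$ the function $\phi\circ\sigma$ is increasing with bounded derivative. For small $\eta$ the scalar map thus has derivative in $[0,1]$, so differences between logits do not grow.

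*Condition (T1).* For a cell of group $i\ge1$, Lemma S.1(b), (T3) and (8) give
$$\theta_s^+-\theta_s=\eta\mu\Big(\sum_jW_{ij}\psi_j(z)-\phi(p^\circ+z_i)+O(\sqrt\mu)\Big).$$
Also $p_s^+-p_s=q(p_s)(\theta_s^+-\theta_s)+O(\eta^2\mu^2)$. Averaging over the group and using (7) proves the first estimate in (3).

Let $\epsilon_0$ be a margin of $\hat v$. For small $\mu$, the error $O(\sqrt\mu)$ in (3) and the step $\|z^+-z\|_\infty$ are both below $\epsilon_0$. A coordinate within $\epsilon_0$ of a face then moves away from that face, and a coordinate farther away cannot reach it. Hence $z^+\in Z$.

*Condition (T3).* By the definition of $\psi$, we have $1+\omega_j\cdot z=(\kappa(y^\circ)/\kappa(\psi_j(z)))^\beta$. Lemma S.1(c) and (8) give
$$u_j-\lambda e_j=(1-\gamma y_j)\Big(1-\frac{\kappa(y_j)^\beta}{\kappa(\psi_j(z))^\beta}\Big)+O(\mu).$$
Since $y_j=\sigma(\theta_j-\log(1-\gamma))$, we have $y_j^+-y_j=\eta\,q(y_j)(u_j-\lambda e_j)+O(\eta^2)$. Also $\psi_j(z^+)-\psi_j(z)=O(\eta\mu)$.

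Put $E_j=y_j-\psi_j(z)$. The derivative of $\kappa^\beta$ is bounded above and below by positive constants on the relevant interval. By the mean value theorem and $\eta\le\mu$,
$$E_j^+=(1-\eta k_j)E_j+O(\eta\mu),$$
where $k_j$ is bounded above and below by positive constants. Thus, for small $\mu$,
$$|E_j^+|\le\sqrt\mu-\eta\big(k_j\sqrt\mu-O(\mu)\big)\le\sqrt\mu .$$

*Polynomial dependence.* Each constant above arises from a bounded number of products and of sums over at most $m$ or $n$ indices. The ingredients are the weights, the number $c$ (at most a constant times $n$), and bounds on fixed smooth functions over fixed compact intervals. In (5), $\|(I-B)^{-1}\|_\infty\le2$ once $\|B\|_\infty\le1/2$. For a family as in the statement, $\hat G$, $k_j$ and $\epsilon_0$ have common positive lower bounds. So every constant is polynomial in $m+n$, and every smallness condition holds when $\mu$ is below a fixed inverse polynomial. ∎

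### S.2 Proof of Theorem 3.1: Any Dynamics with Any Return

We first show that our neurons approximate every continuous function, although they have no biases and only nonnegative weights.

**Lemma S.2.** *Let $Z\subset\mathbb R^m$ be compact. The functions $\psi(\omega\cdot z)$, with $\omega\ge0$ rational and in any sufficiently small neighborhood of $0$, span a dense subspace of $C(Z)$.*

*Proof.* The inverse of $\kappa$ is
$$\kappa^{-1}(t)=\tfrac12\Big(1+\gamma t-\sqrt{(1+\gamma t)^2-4t}\Big).$$
The radicand vanishes only at $(1\pm\sqrt{1-\gamma})^2/\gamma^2$, and the smaller root is $\bar y^2$. So $\kappa^{-1}(t)=\sum_{k\ge1}c_kt^k$ for complex $|t|<\bar y^2$.

The equation $\kappa(y)=t$ can be written as $y=t\,\big(1+(1-\gamma)(y+y^2+\cdots)\big)$. Comparing coefficients gives $c_1=1$ and, by induction, $c_k\ge0$. Therefore
$$\psi(t)=\sum_{k\ge1}c_k\,\kappa(y^\circ)^k(1+t)^{-k/\beta},$$
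uniformly in a complex neighborhood of $0$. Termwise differentiation gives $(-1)^l\psi^{(l)}(0)>0$ for all $l\ge0$.

For a multi-index $\mathbf k$, we have $\partial_\omega^{\mathbf k}\psi(\omega\cdot z)\big|_{\omega=0}=\psi^{(|\mathbf k|)}(0)\,z^{\mathbf k}$. This is a uniform limit on $Z$ of forward difference quotients, which use only small rational $\omega\ge0$. The closed span thus contains every monomial, and the Stone–Weierstrass theorem applies. ∎

*Proof of Theorem 3.1.* Take $y^\circ=f(x^\circ)$ and let $F=\psi^{-1}\circ f$, so that $F(x^\circ)=0$.

*A coordinate for the return.* Choose a compact interval $I\subset(t_*,\infty)$ whose interior contains $F(K)$. On $K\times I$ define
$$\tilde v(x,\zeta)=\Big(v(x),\ \nabla F(x)\cdot v(x)-\Lambda\big(\zeta-F(x)\big)\Big),$$
with $\Lambda\ge1$ large enough that $\tilde v$ is inward.

Let $m=D+1$ and change coordinates to $z=s_0(x-x^\circ,\zeta)$. Here $s_0>0$ is rational and small enough that $p^\circ+z_i\in(0,1/2)$ on the resulting box $Z$. In these coordinates the field is $s_0\tilde v$.

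*The network.* Let $\epsilon_1>0$ be small. The constants in $O(\epsilon_1)$ below depend only on the objects chosen so far. By Lemma S.2, there are $n_0\ge1$ neurons and a rational matrix $W$ such that $\sum_jW_{ij}\psi_j(z)$ is uniformly within $\epsilon_1$ of
$$\phi(p^\circ+z_i)+\frac{s_0\,\tilde v_i(x,\zeta)\sqrt{G(\psi(\zeta))}}{q(p^\circ+z_i)},\qquad i=1,\dots,m.\tag9$$
Add $\lceil n_0/\epsilon_1\rceil$ further neurons with $\omega=(0,\dots,0,1/s_0)$ and zero columns in $W$. Each of them computes $\psi(\zeta)$, and they make up all but an $\epsilon_1$ fraction of the neurons. By (2),
$$\hat f=\psi(\zeta)+O(\epsilon_1),\qquad \hat G=G(\psi(\zeta))+O(\epsilon_1),\qquad \hat v=s_0\tilde v+O(\epsilon_1).$$
For small $\epsilon_1$, the field $\hat v$ is therefore inward.

*The run.* Apply Proposition 4.1 with $\mu$ so small that the error terms $O(\sqrt\mu)$ in (3) are at most $\epsilon_1$. On $\mathcal T$, each step changes $(x,\zeta)$ by $\tau(\tilde v+O(\epsilon_1))$. Put $E=\zeta-F(x)$. Since $\nabla F$ is uniformly continuous, for small $\mu$ we get
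$$E^+=(1-\Lambda\tau)E+O(\epsilon_1\tau).$$
Hence the set $\mathcal T'=\mathcal T\cap\{|E|\le\sqrt{\epsilon_1}\}$ is invariant. On it,
$$J^R=\psi(\zeta)+O(\epsilon_1)=f(x)+O(\sqrt{\epsilon_1}).$$
Let $X(\pi)=x^\circ+(z_1,\dots,z_D)/s_0$. For small $\epsilon_1$, the three estimates of the theorem hold along every run that starts in $\mathcal T'$.

*The initial policies.* For $x\in K$, let $z=s_0(x-x^\circ,F(x))$. Define $\pi_x$ by $p_s=p^\circ+z_i$ in group $i\ge1$ and $y_j=\psi_j(z)$ at the neurons. In group $0$, use the common probability that makes $J^C=h$. By (4), this probability is $p^\circ+O(\mu)$ and is continuous in $x$.

Then $\pi_x\in\mathcal T'$, $X(\pi_x)=x$, and $\pi_{x^\circ}=\pi^\circ$. If $x$ is interior, $\pi_x$ satisfies all the inequalities defining $\mathcal T'$ strictly.

*The remaining claims.* The logits are bounded on $\mathcal T$ uniformly in $\delta$, by the start of the proof of Proposition 4.1. The group $0$ entries of $g$ and $a$ are always positive.

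By (4), every return is at most $1+O(\mu)$. The policy that plays $1$ at the neurons and $0$ at the cells has return $1+O(\mu)$ and cost $O(1)<h$. Finally, rescaling the costs to $[0,1]$ only decreases $|b|$. ∎

### S.3 Proof of Theorem 3.2: The Two Exceptions

In both cases $Lu=\nabla\Phi$ for a smooth function $\Phi$. For $\alpha=1$, take $\Phi=J^R$. For $\gamma=0$, both $u$ and $d$ are constant, and we take
$$\Phi(\theta)=\sum_su_s\int_0^{\theta_s}\big(d_s\sigma'(t)\big)^\alpha dt .$$
For the $L^2$ projection this is $\sum_su_s\theta_s$.

On $\Theta$, the step size $\eta$ is comparable to $\sqrt\delta$ and $a^\top e$ is bounded below. Since $b\le\sqrt\delta$, we get $\lambda\le\bar\lambda$ for a constant $\bar\lambda$ independent of $\delta$.

Let $\Delta=\theta^+-\theta$. From (1) we have $Lu=L\Delta/\eta+\lambda a$, as well as $b+a^\top\Delta\le0$ and $\lambda(b+a^\top\Delta)=0$. Therefore
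$$\nabla\Phi^\top\Delta=\Delta^\top L\Delta/\eta-\lambda b,\qquad \max(b^+,0)=O(\|\Delta\|_2^2).$$
The function $\Psi=\Phi-\bar\lambda\max(b,0)$ thus satisfies
$$\Psi(\theta^+)-\Psi(\theta)\ge\Delta^\top L\Delta/\eta-O(\|\Delta\|_2^2)\ge\|\Delta\|_2^2$$
for small $\delta$. Since $\Psi$ is bounded on $\Theta$, the squared steps are summable. By continuity, every accumulation point of the run is a fixed point.

Let $\alpha=1$. At a fixed point $u=\lambda w$. As $u\ne0$, this forces $\lambda>0$, and hence $b=0$. All advantages for the reward $R-\lambda C$ vanish, so the policy maximizes $J^R-\lambda J^C$. Its cost equals $h$, so it is optimal for the CMDP. By compactness, the return of the run tends to the optimum. ∎

### S.4 Proof of Corollaries 6.1 and 6.2: Learning Curves and Chaos

We use a vector field that iterates a map and tolerates persistent errors. Let $\operatorname{clip}$ truncate each coordinate to $[-1,1]$, and let $T:[-2,2]^M\to[-1,1]^M$ be Lipschitz in the sup norm. On $K=[-2,2]^{2+2M}$, with coordinates $x=(o,\xi,\chi)$, define $v$ by
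$$\begin{aligned}
\dot o&=(-o_2,o_1)+(1-\|o\|_2^2)\,o,\\
\dot\chi&=5\max(o_2,0)\,\big(T(\xi)-\chi\big)+\operatorname{clip}(\chi)-\chi,\\
\dot\xi&=5\max(-o_2,0)\,(\chi-\xi)+\operatorname{clip}(\xi)-\xi .
\end{aligned}\tag{10}$$
Substitution on each face shows that $v$ is inward. In the sup norm, its size and Lipschitz constant are bounded in terms of the Lipschitz constant of $T$ alone.

**Lemma S.3.** *Let $x(t)$, $t\ge0$, be a Lipschitz path in $K$ with $\|\dot x-v(x)\|_\infty\le\varepsilon$ almost everywhere. Suppose $o(0)=(1,0)$ and $\xi(0),\chi(0)\in[-1,1]^M$. Let $\varepsilon$ be below a threshold depending only on the Lipschitz constant of $T$. Then $\|o\|_2=1+O(\varepsilon)$, and the angle of $o$ grows at rate $1+O(\varepsilon)$. If $t_r$ is the time at which this angle reaches $2\pi r$, then in the sup norm:*

*(a) on $[t_r,t_r+3]$, $\xi$ stays within $0.01$ of $\xi(t_r)$;*

*(b) on $[t_r,t_{r+1}]$, $\xi$ stays within $0.01$ of the segment from $\xi(t_r)$ to $T(\xi(t_r))$;*

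*(c) $\xi(t_{r+1})$ is within $0.01$ of $T(\xi(t_r))$.*

*Proof.* The radius $\varrho=\|o\|_2$ obeys $\dot\varrho=\varrho(1-\varrho^2)+O(\varepsilon)$, so $\varrho=1+O(\varepsilon)$ forever. The claim about the angle follows, and $t_{r+1}-t_r=2\pi+O(\varepsilon)$.

Whenever $|\chi_i|>1+\varepsilon$, this absolute value is decreasing. So $\|\chi\|_\infty\le1+\varepsilon$, and the same argument then gives $\|\xi\|_\infty\le1+\varepsilon$.

Consider the exact solution of (10) from $((1,0),\operatorname{clip}\xi(t_r),\operatorname{clip}\chi(t_r))$. This point is within $O(\varepsilon)$ of $x(t_r)$. The solution has $o_2=\sin t$, and $\xi,\chi$ remain in $[-1,1]^M$.

- During $[0,\pi]$, $\xi$ is constant and $\chi-T(\xi)$ is multiplied by $e^{-10}$.
- During $[\pi,2\pi]$, $\chi$ is constant, $\xi$ moves straight toward it, and $\xi-\chi$ is multiplied by $e^{-10}$.

So the exact solution satisfies (a)–(c) with $4e^{-10}<0.001$ in place of $0.01$. By Grönwall's inequality, $x$ differs from it by $O(\varepsilon)$ during one round. ∎

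To apply the lemma to a run from Theorem 3.1, set $x(k\tau)=x^k$ and interpolate linearly. Since $v$ is Lipschitz, the path satisfies the hypothesis with $\varepsilon$ equal to twice the tolerance of the theorem, once $\mu$ is small.

*Proof of Corollary 6.1.* By approximation, assume that $\ell$ is smooth. Use only the first equation of (10), with $x^\circ=(1,0)$. Let $f(o)=\ell(\arg o)$ for $\|o\|_2\ge1/2$, and interpolate smoothly to a constant in $(0,\bar y)$ near the origin. Apply Theorem 3.1 with a small tolerance and start from $\pi_{x^\circ}$. Take $\vartheta_k$ to be the continuous angle of $o(k\tau)$. The first paragraph of the proof of Lemma S.3 gives the claim. ∎

*Proof of Corollary 6.2.* Take $M=1$ and $T(\xi)=\operatorname{clip}(8|\xi|-5)$. Let $f$ be a smooth monotone function of $\xi$, equal to $y_-$ for $\xi\le-1/4$ and to $y_+$ for $\xi\ge1/4$. Apply Theorem 3.1 with a small tolerance, and fix $\delta\le\mu^7$.

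For $\xi_0\in[-1,1]$, start from $\pi_{((1,0),\xi_0,0)}$ and write $\Xi_r(\xi_0)=\xi(t_r)$. The update is continuous and the angle is strictly increasing, so each $\Xi_r$ is continuous.

Let $I_+=[1/2,3/4]$ and $I_-=-I_+$. We build nested compact intervals $U_r$ with $\Xi_r(U_r)=I_{\varsigma_r}$, starting from $U_0=I_{\varsigma_0}$. The map $T$ sends the endpoints of $I_{\varsigma_r}$ to $-1$ and $1$. By Lemma S.3(c), $\Xi_{r+1}(U_r)$ therefore contains $[-0.99,0.99]$. So some compact subinterval $U_{r+1}\subset U_r$ is mapped onto $I_{\varsigma_{r+1}}$.

Choose $\xi_0\in\bigcap_rU_r$, and let round $r$ consist of the iterations with $k\tau\in[t_r,t_{r+1})$. Lemma S.3(a) gives the stated returns. ∎

### S.5 Proof of Theorem 6.3: Hardness of Predicting a Collapse

*The simulated machine.* Fix a deterministic one-tape Turing machine that decides a PSPACE-complete language in polynomial space. For a given input, encode its configurations as vectors in $\{-1,1\}^M$. Use a constant number of bits per tape position, recording the symbol and, if the head is there, the state. Then $M$ is polynomial in the input length. Arrange that bit $1$ equals $-1$ until the machine accepts and $+1$ afterwards, and that halting configurations repeat.

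Each bit of the next configuration depends on boundedly many current bits, through one of finitely many rules. Extend these rules multilinearly to a map $T_0:[-1,1]^M\to[-1,1]^M$, and put $T(\xi)=T_0(\operatorname{clip}(2\xi))$. The Lipschitz constant of $T$ is bounded independently of the input. Moreover, $T$ is constant within sup distance $1/2$ of each Boolean vector.

Choose rationals $y_{\rm lo}\in(0,y_-)$ and $y_{\rm hi}\in(y_+,\bar y)$. Let $f$ be a smooth monotone function of $\xi_1$, equal to $y_{\rm hi}$ for $\xi_1\le-1/4$ and to $y_{\rm lo}$ for $\xi_1\ge1/4$. Let $x^\circ$ have $o=(1,0)$, $\chi=0$, and $\xi$ equal to the initial configuration. Apply Theorem 3.1 to (10) with a small constant tolerance, and start from $\pi_{x^\circ}$.

*Correctness.* By Lemma S.3(c) and induction, $\xi(t_r)$ is within $0.01$ of the $r$-th configuration. By Lemma S.3(b), $\xi_1$ stays within $0.02$ of bit $1$ during every round in which that bit does not change. If the machine rejects, the return therefore exceeds $y_+$ at every iteration. If it accepts, the return is below $y_-$ from some iteration on.

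*Size of the instance.* In Section S.2, the choices of $y^\circ,I,\Lambda,s_0,\epsilon_1$ and the margin can be made independently of the input. Indeed, $f$ is a fixed function of one coordinate, and the bounds on $v$ do not depend on $M$.

Each function in (9) depends on boundedly many coordinates. Up to renaming coordinates, it belongs to a fixed finite list, because the entries of $x^\circ$ lie in $\{-1,0,1\}$. Apply Lemma S.2 once to each member of the list, using only the coordinates on which it depends, and store the resulting rational weights in the reduction.

This gives networks with $m,n=O(M)$ that satisfy the uniformity conditions of Proposition 4.1. We may therefore take $1/\mu$ to be a polynomially large integer. As $\beta=1$, we have $N=\mu^{-2}$. The CMDP has polynomially many states, and its data and $p^\circ$ are rationals of polynomial length. The threshold $h$ is found by solving a linear system. Finally $S\ge N$, so $S^{-4}\le\mu^7$. ∎

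### S.6 Convexity Along the Run Does Not Restore Convergence

**Lemma S.4.** *In Theorem 3.1, suppose $f<1/2$. Then the CMDP can be chosen so that $J^C$ is convex on a box of logits containing all the runs.*

*Proof.* In Section S.2, choose $I$ so that $\psi<1/2$ on $I$. Choose the weights from Lemma S.2 so small that all $\psi_j<1/2$ on $Z$. Then $\mathcal T$ lies in a box of logits with two properties:

- All cell probabilities and all $y_j$ lie in a fixed compact subinterval of $(0,1/2)$, where $\sigma''$ is bounded below by a positive constant.
- The point $z$ is within $2\mu$ of $Z$, so each $1+\omega_j\cdot z$ is bounded below by a positive constant.

By (5) and (6), the function $\Gamma(z,y)$ is within $O(\mu)$ of $\frac cn\sum_jy_j(1+\omega_j\cdot z)$ in the $C^2$ norm.

For a direction $\Delta$ in logit space, let $A_1$ be $1/N$ times the sum of $\Delta_s^2$ over groups $1,\dots,m$. Let $A_2$ be the sum of $\Delta_j^2$ over the neurons. The group $0$ term in (4) is convex. The remaining terms have second derivative along $\Delta$ at least
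$$\big(k_0\mu^{-1}-O(1)\big)A_1+\big(k_0-O(\mu)\big)A_2-O\big(\sqrt{A_1A_2}\big)$$
for a constant $k_0>0$. This is nonnegative for small $\mu$. ∎

Take $\alpha=0$ and $\ell(t)=\frac14+\frac15\sin t$ in Corollary 6.1. For every small $\delta$, this gives a run of the $L^2$ variant that stays in a box where the constraint is convex, and whose return never converges.
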